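\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}

\title{What Does It Cost to Predict Like the Clocked Mixture?\\
Tight Exponents for Stateless Black-Box Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes mixture over $N=2^S$ deterministic generators loses at most $S$ bits on
any sequence that one of them produces. A predictor that keeps no state between
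steps can compute it by running every generator on every prefix, at $Nn$ calls
for the $n$th symbol. Ozelim, Uthamacumaran and Zenil attribute the factor $n$
to statelessness and ask whether the factor $2^S$ is necessary. We answer this
for predictors that use the generators as black boxes. A deterministic predictor
needs the whole product, up to a factor $O(S^2)$, once $n\ge4(S+1)$. A randomised
one does not: up to factors polylogarithmic in $Nn$, a budget of $N+nN^{1/6}$
calls per step gives expected regret $S+2$, and the exponent $1/6$ cannot be
lowered. We also determine the regret under smaller budgets. For $n\ge N$ with
$\log n=N^{o(1)}$, and fixed $0<\beta\le1$, the optimal expected regret with
$nN^\beta$ calls per step is $(C(\beta)+o(1))S$, where
\[
C(\beta)=\max\Bigl\{1,\ \sup_{\ell=1,2,\dots}\Bigl(\frac{2\ell}{\ell+1}-\ell\beta\Bigr)\Bigr\}.
\]
With nearly linearly many calls it is $(2+o(1))S$. The upper bound
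unconditionally speeds up the clocked mixture over time-bounded programs, by a
randomised algorithm that uses no advice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Solomonoff's predictor pays, on a computable sequence, at most the length of a
program for it~\cite{solomonoff}. The standard way to make this guarantee
computable is to bound the length and the running time of the programs and to
enumerate them~\cite{hutter,filan}. Ozelim, Uthamacumaran and
Zenil~\cite[Theorem~I.4(iii)]{ouz} work out the cost for a predictor that
receives the whole history as input and starts afresh at every step. Their
\emph{clocked mixture} has regret at most $S$ on all sequences with a clocked
program of at most $S$ bits. To predict the $n$th symbol it runs about $2^{S+1}$
programs on each of $n$ prefixes. They leave open whether the exponential factor
is needed, and ascribe the factor $n$ to the lack of
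state~\cite[Remark~I.7]{ouz}.

Each factor has an evident reason. Any program may be the right one, and the only
evidence against a wrong one may lie at any past step. These reasons account for
the sum $2^S+n$. We ask how much of the product $2^Sn$ is needed, and what regret
remains possible with less.

\paragraph{The Kraft inequality under a budget.}
The lens of~\cite{ouz} is that a predictor has one unit of probability to share
among strings. With unlimited computation it shares that unit among the $N=2^S$
generated strings. With limited computation it must also provide for every string
that it cannot tell from a generated one. We construct families with about
$N^{C(\beta)}$ such strings at a budget of $nN^\beta$ calls, and a predictor whose
regret shows that no family is worse.

\paragraph{Contributions.}
Items (i) and (ii) concern stateless predictors with black-box access to $N=2^S$
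deterministic generators, one of which produces the data. The notation $\Ot$
hides powers of $\log(Nn)$.
\begin{enumerate}
\item[(i)] \emph{Determinism} (Section~\ref{sec:det}). Regret below an integer
$R\le\min\{N/2,n/4\}$ requires $Nn/(4R^2)$ calls at some step. The clocked mixture
is therefore nearly optimal among deterministic black-box predictors.
\item[(ii)] \emph{Randomisation} (Section~\ref{sec:frontier}).
$\Ot(N+nN^\beta)$ calls per step give expected regret at most $C(\beta)S+2$. A
matching first-order lower bound holds for $n\ge N$ and $\log n=N^{o(1)}$. The
function $C$ is piecewise linear with infinitely many pieces. It equals $2$ at
$\beta=0$ and first reaches $1$ at $\beta=1/6$.
\item[(iii)] \emph{Programs} (Section~\ref{sec:programs}). On the class studied
in~\cite{ouz}, a probabilistic machine attains expected regret $S+3$ up to a given
horizon $n$, with $\Ot(2^S+n2^{S/6})$ in place of the factor $2^{S+1}n$ in the
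running time.
\end{enumerate}

\paragraph{How to read this paper.}
Section~\ref{sec:background} defines the model. The following sections state the
results and explain them informally. Appendix~\ref{app:lower} proves the lower
bounds, Appendix~\ref{app:upper} builds the predictor, and
Appendix~\ref{app:provenance} discusses earlier work and credits the borrowed
techniques.

\paragraph{What is claimed and what is not.}
The lower bounds apply to predictors that run the generators without inspecting
their code. For arbitrary programs the question of~\cite{ouz} stays open. The
conditionals of the clocked mixture are ratios of $\#\mathsf P$ quantities, so an
exponential lower bound with polynomial clock and horizon would prove
$\mathsf{FP}\ne\#\mathsf P$. Our predictor still calls every generator once on the
current context. Its saving is in the work spent on the past.

\section{Background and the call model}
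\label{sec:background}

The alphabet $\Ac$ has fixed size $V\ge2$ and contains $0$ and $1$. Logarithms
are binary, $N=2^S$ with $S\ge2$ an integer, and $[N]=\{1,\dots,N\}$. A
\emph{predictor} $q$ gives a subprobability vector $q(\cdot\mid x)$ on $\Ac$ for
each context $x$. Its regret on a string $z\in\Ac^n$ is its log-loss,
\[
R_n(q;z):=\sum_{t\le n}-\log q(z_t\mid z_{<t}).
\]

\begin{fact}[Kraft inequality, entropy form]
\label{fact:kraft}
For every predictor $q$ and random string $Z\in\Ac^n$, $\E R_n(q;Z)\ge H(Z)$.
\end{fact}

\begin{definition}[Stateless black-box predictors]
\label{def:model}
A \emph{family} consists of $N$ \emph{generators}
$g_i:\Ac^*\to\Ac\cup\{\bot\}$, where $\bot$ stands for no output. It
\emph{generates} $z\in\Ac^n$ if some $i$ has $g_i(z_{<t})=z_t$ for all $t\le n$.
A \emph{$k$-call predictor} knows $N$ and $n$. Given a context $x$ and a random
seed $\omega$, it adaptively makes at most $k$ \emph{calls}, each returning one
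value $g_i(x')$ with $|x'|\le|x|$, and outputs $q_\omega(\cdot\mid x)$. The seed is
independent of the family and the same at every step. Nothing else passes between
steps. The minimax regret is
\[
R^*(N,n,k):=\inf_q\ \sup_{g,z}\ \E_\omega R_n(q_\omega;z),
\]
where $q$ ranges over $k$-call predictors, $g$ over families, and $z$ over the
strings that $g$ generates.
\end{definition}

Expected regret is a sum of one-step expectations, so it does not change if the
seed is redrawn at every step. The uniform Bayes mixture is a deterministic
$Nn$-call predictor with regret at most $S$. Fact~\ref{fact:kraft}, applied to a
family that generates $N$ distinct strings, gives
\begin{equation}
\label{eq:floor}
R^*(N,n,k)\ge S\qquad\text{for all $k$ and all }n\ge S .
\end{equation}

\begin{proposition}[Two floors on the budget; elementary]
\label{prop:floors}
For $k\ge1$, \textup{(i)} $R^*(N,n,k)\ge(1-k/N)\,n$ and \textup{(ii)}
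$R^*(N,n,k)\ge n/(4k)$.
\end{proposition}

\noindent(Proof: Appendix~\ref{app:floors}.) Small regret thus needs a budget of
roughly $N+n$ at least, and $Nn$ always suffices.

\section{What determinism cannot deliver}
\label{sec:det}

\begin{theorem}[Deterministic predictors need the product]
\label{thm:det}
Let $R$ be an integer with $1\le R\le\min\{N/2,n/4\}$. If a deterministic $k$-call
predictor has regret below $R$ for every family and every generated $z\in\Ac^n$,
then
\[
k\ge\frac{Nn}{4R^2}.
\]
\end{theorem}

\noindent(Proof: Appendix~\ref{app:det}.)

\paragraph{In words.}
A predictor that trusts a small set of generators can be misled by sacrificing
that set. A predictor that does not can be misled by making almost all the
generators err together, at a step that its later runs hardly inspect. One of the
two attacks succeeds $R$ times unless the predictor can reread a $1/(4R^2)$
fraction of all past outputs.

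\section{The frontier between calls and regret}
\label{sec:frontier}

Let $C(\beta)$, for $\beta\ge0$, be the function displayed in the abstract.

\begin{theorem}[The frontier]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textup{(Attainment.)} For all $N$, $n$ and $\beta\in[0,1]$
there is a randomised predictor that makes $\Ot(N+tN^\beta)$ calls at step
$t\le n$ and has expected regret at most $C(\beta)S+2$, for every family and every
generated $z\in\Ac^n$.
\item[\textup{(ii)}] \textup{(Lower bound.)} For every integer $\ell\ge1$ there is
a constant $c_\ell$ with the following property. If $\beta\ge0$, $nN^\beta\ge N$,
$n\ge S$ and $\log n\le N^{1/(2\ell+2)}$, then
\[
R^*(N,n,nN^\beta)\ \ge\ \Bigl(\frac{2\ell}{\ell+1}-\ell\beta\Bigr)S-c_\ell\log S .
\]
\end{enumerate}
\end{theorem}

\noindent(Proof: Appendix~\ref{app:upper} for (i), Appendix~\ref{app:decoy} for
(ii).)

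The lines indexed by $\ell$ and $\ell+1$ cross at $\beta=2/((\ell+1)(\ell+2))$, and
\[
\frac{2\ell}{\ell+1}-\frac\ell6=1-\frac{(\ell-2)(\ell-3)}{6(\ell+1)} .
\]
Hence $C(\beta)=1$ exactly when $\beta\ge\frac16$. The corners of $C$ lie at
$\frac16,\frac1{10},\frac1{15},\dots$, and $C(0)=2$.

\begin{corollary}[The price of the Bayes regret]
\label{cor:curve}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $n\ge4S$ and $\log n\le N^{1/6}$, the least $k$ with
$R^*(N,n,k)\le S+2$ lies between $(N+nN^{1/6})/S^{O(1)}$ and $\Ot(N+nN^{1/6})$.
\item[\textup{(ii)}] Let $N\to\infty$ with $n\ge N$ and $\log n=N^{o(1)}$. For fixed
$\beta\in(0,1]$,
\[
R^*(N,n,nN^\beta)=(C(\beta)+o(1))\,S .
\]
Moreover $\Ot(n)$ calls give regret $2S+2$, while every budget $nN^{o(1)}$ has
minimax regret at least $(2-o(1))S$.
\end{enumerate}
\end{corollary}

\noindent(Proof: Appendix~\ref{app:cors}.)

\paragraph{In words: the lower bound.}
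Index the generators by the $N\approx m^{\ell+1}$ polynomials of degree at most
$\ell$ over a field of size $m$. Cut time into $\ell$ stages of $r$ blocks. In each
block a generator emits a single $1$, at a hidden position determined by its value
at that block. A history with one $1$ per stage fixes $\ell$ values and leaves $m$
suspects. They are all wrong, but finding an error of a suspect costs about $n/r$
calls and eliminates no other suspect. If $r$ is a little below $m/N^\beta$, the
predictor cannot check whether one suspect has been replaced by a correct
generator. It must therefore provide for all
$(rm)^\ell\approx N^{2\ell/(\ell+1)-\ell\beta}$ such histories.

\paragraph{In words: the predictor.}
For each scale $m$, the predictor builds a list of past steps short enough that
$m$ generators can be tested against it. A group of $m$ generators that pass may
conceal a correct one, so it counts as one hypothesis. Each scale is weighted by
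the number of histories into which the construction above could split its groups.
The next symbol is predicted in proportion to the total weight that supports it.
Unlike the Bayes posterior, this weight is designed to be estimated by sampling:
when correct generators are hard to find, the generators that conceal them carry
most of it.

\section{Time-bounded programs}
\label{sec:programs}

Following~\cite[Definition~I.3]{ouz}, fix a universal multitape machine. The class
$\mathcal C_V(S,\tau)$ consists of the sequences $z$ for which some binary program
of at most $S$ bits maps $z_{<t}$ to $z_t$ within $\tau(t)$ steps, for every $t$. We
take $\tau$ nondecreasing and constructible, meaning that a given program computes
$\tau(t)$ within $\tau(t)$ steps. The multitape machine for the clocked mixture
in~\cite{ouz} has a time bound of order $2^St\,(\tau(t)+t+S)$ at step $t$.

\begin{corollary}[A faster substitute for the clocked mixture]
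\label{cor:programs}
There is a probabilistic multitape machine that, given $S$, a horizon $n$, a program
for $\tau$ and a context of length $t-1<n$, outputs a rational probability vector in
time
\[
\Ot\bigl((2^S+t\,2^{S/6})\,(\tau(t)+t)\bigr).
\]
Run afresh at each step, it has expected regret at most $S+3$ at horizon $n$ on every
$z\in\mathcal C_V(S,\tau)$. Another such machine has time
$\Ot((2^S+t)(\tau(t)+t))$ and expected regret at most $2S+4$.
\end{corollary}

\noindent(Proof: Appendix~\ref{app:cors}.) Both the old and the new times are stated
before the overhead of simulation on the universal machine.

\section{Discussion}
\label{sec:discussion}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Predictor} & \textbf{Calls per step} & \textbf{Optimal regret} & \textbf{Result}\\
\hline
any & $N/2$ & at least $n/2$ & Prop.~\ref{prop:floors}\\
any & $nN^{-\gamma}$, $0<\gamma<1$ & at least $N^\gamma/4$ & Prop.~\ref{prop:floors}\\
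deterministic & $nN^\beta$, $0\le\beta<1$ & $\Omega(N^{(1-\beta)/2})$ & Thm.~\ref{thm:det}\\
randomised & $n\log^c(Nn)$, $c$ large & $(2+o(1))S$ & Cor.~\ref{cor:curve}\\
randomised & $nN^{1/15}$ & $(4/3+o(1))S$ & Cor.~\ref{cor:curve}\\
randomised & $nN^{1/10}$ & $(6/5+o(1))S$ & Cor.~\ref{cor:curve}\\
randomised & $nN^{1/6}$ & $(1+o(1))S$ & Cor.~\ref{cor:curve}\\
\hline
\end{tabular}
\caption{Stateless black-box prediction, for $n\ge N$ and $\log n=N^{o(1)}$.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. A predictor with memory can store the
set of consistent generators and attain regret $S$ with $N$ calls per step. The
terms proportional to $n$ therefore measure the cost of having no state.

\paragraph{Limitations.}
The generators are deterministic and one of them is exactly right. The logarithmic
factors are large and depend on the horizon, so the gains are asymptotic. The model
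excludes advice computed from the family. With $\Ot(N)$ bits of such advice one
could store the branching points of all the generated strings.

\paragraph{Conclusion.}
Among black-box predictors, the cost $2^Sn$ of the clocked mixture can be reduced
substantially only by randomisation. The term $2^S$ then remains necessary, and the
multiplier of $n$ falls to $2^{S/6}$. Any smaller exponent raises the leading
constant of the regret, which tends to two as the exponent tends to zero.

\appendix

\section{Lower bounds}
\label{app:lower}

In this appendix the generators output $0$ or $1$ and depend on the context only
through its length. A family is then a table with a row for each generator and a
column for each step. The run at step $t$ reads at most $k$ cells, all in columns
$1,\dots,t$. To bound $R^*$ from below it suffices to give a law on pairs $(g,z)$
under which every fixed seed has large expected regret~\cite{yao}.

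\subsection{The two floors}
\label{app:floors}

\begin{proof}[Proof of Proposition~\ref{prop:floors}]
(i) Start from the all-zero table. Draw $z\in\{0,1\}^n$ and $i^*\in[N]$ uniformly and
independently, and replace row $i^*$ by $z$. Given $z$, the run at step $t$ on the
all-zero table avoids row $i^*$ with probability at least $1-k/N$. In that case the
run on the new table is identical. Losses are nonnegative, and by
Fact~\ref{fact:kraft} the runs on the all-zero table lose at least $n$ bits in
expectation.

(ii) Draw $z$ uniformly, and let $\eta_1,\dots,\eta_n$ be independent bits of mean
$1/(2k)$. Put $z$ and $z\oplus\eta$ in the first two rows in random order, and zeros
elsewhere. With probability at least $\frac1{2k}\cdot\frac12$, we have $\eta_t=1$ and
$\eta_s=0$ in every earlier column $s$ read at step $t$. This event, and on it the
prediction, are determined by $z_{<t}$, $\eta$ and column $t$. Given these data with
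$\eta_t=1$, the bit $z_t$ is uniform. Each step thus costs at least $1/(4k)$ in
expectation.
\end{proof}

\subsection{Deterministic predictors}
\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $s:=\lfloor(N-1)/R\rfloor\ge N/(2R)$. For $B\subseteq[N]$ let $\chi_B$ be the
column that is $0$ on $B$ and $1$ elsewhere.

\emph{Forward pass.} Build the table and $z$ from left to right. Call step $t$
\emph{cheap} if, for some $B$ with $|B|\le s$, setting column $t$ to $\chi_B$ makes
$q(1\mid z_{<t})\le\frac12$. At a cheap step use that column and put $z_t:=1$. The
predictor loses at least one bit and at most $s$ rows err. At any other step use the
zero column and put $z_t:=0$.

Suppose $R$ cheap steps occur. Stop after the last of them, and pad the table and $z$
with zeros. Since $Rs<N$, some row equals $z$, and the regret is at least $R$. This is
excluded. So there are fewer than $R$ cheap steps, and some row $i^*$ equals $z$.

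\emph{Backward pass.} Keep $z$ fixed and visit the other steps in decreasing order,
maintaining an initially empty set of \emph{protected} cells. Skip $t$ if its column
has at least $s$ protected cells. Otherwise let $B$ consist of $i^*$ and the rows of
those cells, and replace column $t$ by $\chi_B$. The earlier columns are still those
of the forward pass and $t$ is not cheap, so now $q(0\mid z_{<t})<\frac12$. Protect
all cells read by this run.

No replacement changes a protected cell or row $i^*$. Hence the final table generates
$z$, and each replacement costs the predictor more than one bit on it. So there are
fewer than $R$ replacements, at most $Rk$ protected cells, and at most $Rk/s$ skipped
steps. Thus $n\le2R+Rk/s$, which gives $k\ge sn/(2R)\ge Nn/(4R^2)$.
\end{proof}

\subsection{Randomised predictors}
\label{app:decoy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By enlarging $c_\ell$ we may assume that $S$ is large in terms of $\ell$. Let
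$k:=nN^\beta$, and let $m$ be the largest power of two with $m^{\ell+1}\le N$, so that
$\log m>S/(\ell+1)-1$. Put
\[
b:=\lceil24Sk/m\rceil,\qquad r:=\lfloor n/(\ell b)\rfloor .
\]
Since $k\ge N\ge m^2$, we have $m\le b\le25Sk/m$. Since $k\ge n$, we have
$\ell r\le m$. If $r=0$, then $N^\beta>m/(25\ell S)$, the claimed bound is at most $S$
for suitable $c_\ell$, and \eqref{eq:floor} applies. So let $r\ge1$, in which case
\begin{equation}
\label{eq:r}
r\ge\frac n{2\ell b}\ge\frac{m}{50\ell SN^\beta}.
\end{equation}

\emph{The decoy table.} Split the first $\ell rb$ steps into $\ell$ stages, each of $r$
blocks of length $b$. Label the blocks by distinct elements $a$ of the field
$\mathbb F_m$. For every block $a$ and every $c\in\mathbb F_m$, draw a step $P(a,c)$
uniformly from block $a$, all independently. For each polynomial $f$ over
$\mathbb F_m$ of degree at most $\ell$, let row $f$ have its ones exactly at the steps
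$P(a,f(a))$. The remaining rows are zero.

\emph{The planted table.} Draw a uniform polynomial $f^*$ and, independently, a uniform
block $a_h$ in each stage $h$. Let $z$ have its ones exactly at the $\ell$ steps
$P(a_h,f^*(a_h))$, and replace row $f^*$ by $z$. The planted table generates $z$. It
differs from the decoy table only in row $f^*$, at the steps $P(a,f^*(a))$ with
$a\notin\{a_1,\dots,a_\ell\}$.

\emph{Few positions are found.} Fix the seed and a context. Say that a run on the decoy
table \emph{exposes} the pair $(a,c)$ if it reads column $P(a,c)$ in a row $f$ with
$f(a)=c$. Reading row $f$ at a step $t$ of block $a$ reveals only whether
$P(a,f(a))=t$; we count it as a call to the pair $(a,f(a))$.

At most $2k/b$ pairs receive more than $b/2$ calls. A call that is among the first
$b/2$ to its pair newly exposes it with conditional probability at most $2/b$. So the
number of exposed pairs is at most $2k/b+Y$, where $Y$ is dominated by a binomial
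variable of mean at most $2k/b\le m/(12S)$. A binomial variable reaches a value $y$ of
at least six times its mean with probability at most $2^{-y}$. Hence more than $m/S$
pairs are exposed with probability at most $2^{-m/(2S)}$.

Call $P$ \emph{good} if at most $m/S$ pairs are exposed on every binary context of
length below $n$ with at most $\ell$ ones. There are at most $n^{\ell+1}$ such contexts,
and $\log n\le\sqrt{2m}$. So $P$ is good with probability at least $1-1/S$.

\emph{Transfer.} Condition on a good $P$, on the blocks $a_h$ and on the values
$f^*(a_h)$. This fixes $z$ and the decoy run at every step. The values of $f^*$ at any
$\ell+1$ distinct points are independent and uniform, so $f^*(a)$ is still uniform for
every other block $a$. The decoy run at step $t$ therefore reads a cell in which the
two tables differ with probability at most $(m/S)/m=1/S$. Otherwise the planted run is
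identical. As losses are nonnegative, the conditional expected regret on the planted
table is at least $1-1/S$ times the loss of the decoy runs on $z$.

\emph{Counting.} For fixed $P$ the decoy runs form a single predictor. By
Fact~\ref{fact:kraft}, their expected loss is at least the entropy $H_P$ of $z$ given
that $P$. The pairs $(a_h,f^*(a_h))$ are independent, each uniform on $rm$ values. Hence
$H_P=\sum_h(\log(rm)-\E[\log M_h\mid P])$, where $M_h$ counts the $c$ with
$P(a_h,c)=P(a_h,f^*(a_h))$. Since $\E M_h\le1+m/b\le2$, Jensen's inequality gives
$\E H_P\ge\ell\log(rm)-\ell$. Also $H_P\le\ell\log(rm)\le2S$. Discarding the $P$ that
are not good, the expected regret is at least
\[
(1-1/S)\bigl(\ell\log(rm)-\ell-2\bigr)\ge\ell\log(rm)-\ell-4 .
\]
Now insert \eqref{eq:r} and $\log m>S/(\ell+1)-1$.
\end{proof}

\section{The predictor}
\label{app:upper}

\paragraph{Conventions.}
For a large absolute constant $c_0$ put
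\[
\lambda:=\lceil c_0\log(NnV)\rceil,\qquad \eps:=\lambda^{-4},\qquad D:=\lambda^6,\qquad
L:=\lceil(S+1)N^\beta\rceil .
\]
In particular $\lambda\ge32(S+1)$. An event is \emph{overwhelming} if it fails with
probability at most $(Nn\lambda)^{O(1)}e^{-\lambda}$. We use $(NnV\lambda)^{O(1)}$ such
events, with exponents independent of $c_0$. For large $c_0$ they all hold except with
probability $(NnV)^{-10}$. A \emph{sample at rate $\rho$} contains each element
independently with probability $\min\{1,\rho\}$.

\begin{fact}[Accumulated hazard]
\label{fact:hazard}
In a sequence of trials, suppose that trial $s$ has a hazard $h_s\ge0$ determined by the
past, and fails with conditional probability at most $e^{-h_s}$. With probability at
least $1-e^{-\lambda}$, the hazards of the trials before the first success sum to at
most $\lambda$.
\end{fact}

\noindent This is the maximal inequality for the nonnegative supermartingale
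$\exp(\sum_{s\le t}h_s)\,\mathbf 1\{\text{no success up to }t\}$.

\subsection{The potential}

For each \emph{level} $j=0,\dots,S$ and for $u\ge0$ define
\[
m_j:=N2^{-j},\qquad
\Gamma_j(u):=\max_{\ell=0,1,2,\dots}L^{-\ell}\min\{m_j^\ell,\,u\},\qquad
F_j(u):=u\,\Gamma_j(u).
\]

\begin{lemma}[Properties of the weights]
\label{lem:F}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] $\Gamma_j$ is nondecreasing, $F_j(u)+F_j(v)\le F_j(u+v)$, and
$cF_j(u)\le F_j(cu)\le c^2F_j(u)$ for $c\ge1$.
\item[\textup{(b)}] $F_j(1)=1$, and
$F_j(\max\{1,v_0,\dots,v_j\})\le\max\{1,\sum_iF_i(v_i)\}$ for all $v_0,\dots,v_S\ge0$.
\item[\textup{(c)}] $\Gamma_j(y)\le L\max\{1/m_j,\,y/u\}\,\Gamma_j(u)$ for $0<y\le u$.
\item[\textup{(d)}] $\sum_jF_j(N/m_j)\le3N^{C(\beta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every term of the maximum is nondecreasing in $u$, and grows by at most a factor $c$
when $u$ does.

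(b) We have $\Gamma_j(1)=1$, and $F_j\le F_i$ for $i\le j$ because $m_j\le m_i$.

(c) With $w:=\min\{m_j,u/y\}$ we have $w\min\{m_j^\ell,y\}\le\min\{m_j^{\ell+1},u\}$ for
every $\ell$. Hence $(w/L)\Gamma_j(y)\le\Gamma_j(u)$.

(d) We have $F_j(N/m_j)=\max_\ell L^{-\ell}\min\{Nm_j^{\ell-1},N^2m_j^{-2}\}$. The term
$\ell=0$ is at most $2^j$. For $\ell\ge1$, bound the minimum by the geometric mean with
weights $\frac2{\ell+1}$ and $\frac{\ell-1}{\ell+1}$, which is $N^{2\ell/(\ell+1)}$. That
term is therefore at most $N^{C(\beta)}/(S+1)$. The sum over $j$ is at most
$2N+N^{C(\beta)}$.
\end{proof}

Fix a family and a string $z$ that it generates. Let
$E_t:=\{i:g_i(z_{<t})\ne z_t\}$ be the set of generators that err at step $t$. Once $z_t$
is known, one call decides whether $i\in E_t$.

The predictor will build nested \emph{lists} $Q_0\subseteq\dots\subseteq Q_S$ of steps. To
\emph{list $t$ at level $j$} is to add it to $Q_j,\dots,Q_S$. Put
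\[
W_j(t):=[N]\setminus\bigcup_{s\in Q_j,\ s<t}E_s,\qquad u_j(t):=\frac{|W_j(t)|}{m_j},\qquad
\Psi_t(G):=\sum_{j=0}^SF_j\Bigl(\frac{|G\cap W_j(t)|}{m_j}\Bigr)
\]
for $G\subseteq[N]$. The \emph{potential} $\Psi_t:=\Psi_t([N])$ is nonincreasing in $t$. The
correct generator lies in every $W_j(t)$, and $m_S=1$, so
\begin{equation}
\label{eq:range}
1\le\Psi_t\le\Psi_1\le3N^{C(\beta)} .
\end{equation}
We will prove that, overwhelmingly, for all $j$ and $t$,
\begin{equation}
\label{eq:size}
|\{s\in Q_j:s<t\}|=\Ot\bigl((N+tL)/m_j\bigr).
\end{equation}

\subsection{Estimating the potential}

\begin{lemma}[Screening and estimation]
\label{lem:est}
Fix $t$, the lists, and a known set $G\subseteq[N]$. Write $v_j:=|G\cap W_j(t)|/m_j$ and
$\bar v_j:=\max\{1,v_0,\dots,v_j\}$. The following hold overwhelmingly. Only the call counts
assume \eqref{eq:size}.
\begin{enumerate}
\item[\textup{(a)}] A sample of $G\cap W_j(t)$ at a rate $\Ot(1/\bar v_j)$ can be drawn with
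$\Ot(N+tL)$ calls.
\item[\textup{(b)}] With $\Ot(N+tL)$ calls one obtains $\hat v_0,\dots,\hat v_S$ such that
$|\hat v_j-v_j|\le\eps^2\bar v_j$.
\item[\textup{(c)}] Call $j$ \emph{resolved} if
$\hat v_j\ge2\eps\max\{1,\hat v_0,\dots,\hat v_j\}$, and let $\hat\Psi_t(G)$ be the sum of
$F_j(\hat v_j)$ over the resolved $j$. Every resolved $j$ has $v_j\ge\eps\bar v_j$ and
$|\hat v_j-v_j|\le\eps v_j$. Moreover
\[
\hat\Psi_t(G)\le(1+\eps)^2\sum_{j:\,v_j\ge\eps}F_j(v_j),
\]
and $\hat\Psi_t(G)\ge(1-\lambda\eps)\Psi_t(G)$ whenever $\Psi_t(G)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sample $G$ at the given rate. Test the sample against the steps in $Q_0$, the survivors
against $Q_1$, and so on up to $Q_j$. At most $2m_i\bar v_j$ elements of $G$ can reach the test
against $Q_i$. By Chernoff's bound the sample contains $\Ot(m_i)$ of them. Multiply by
\eqref{eq:size} and sum over $i$.

(b) Proceed by increasing $j$. As $v_0\le1$ and $v_j\le2v_{j-1}$, the known number
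$w:=\max\{1,\hat v_0,\dots,\hat v_{j-1}\}$ is within a factor $3$ of $\bar v_j$. Use (a) at rate
$\rho:=\min\{1,\lambda^2\eps^{-4}/w\}$, and let $\hat v_j$ be the sample size divided by
$\rho m_j$. If $\rho=1$ this is exact. Otherwise Bernstein's inequality bounds the failure
probability by $2\exp(-\rho m_j\bar v_j\eps^4/3)\le2e^{-\lambda^2/9}$.

(c) By (b), a resolved $j$ has $v_j\ge\eps\bar v_j\ge\eps$, and hence
$|\hat v_j-v_j|\le\eps v_j$. By Lemma~\ref{lem:F}(a), its term is estimated within a factor
$(1\pm\eps)^2$. An unresolved $j$ has $v_j\le3\eps\bar v_j$. By Lemma~\ref{lem:F}(a) and (b), its
term is at most $3\eps\max\{1,\Psi_t(G)\}$. Finally
$(1-\eps)^2(1-3(S+1)\eps)\ge1-\lambda\eps$.
\end{proof}

\subsection{Finding steps at which many survivors err}

We need to list steps at which many survivors err, while keeping the lists short. The same
sample must serve for many steps, although the survivors depend on the earlier decisions and
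hence on the sample. Making each decision depend only weakly on any one sample point solves
this.

A \emph{selector} is given a set $W\subseteq[N]$ and a threshold $d>0$. It draws independent
Poisson counts $X_i$ of mean $\rho:=\lambda^3/d$ for $i\in W$. It is then shown, in order, at most
$n$ sets $E_t$ that do not depend on its randomness. Let $W^t$ be $W$ minus the sets selected
before $t$. The selector computes $c_t:=\sum_{i\in E_t\cap W^t}X_i$, and selects $E_t$ with
probability
\[
1-e^{-h(c_t)},\qquad\text{where }h(c):=(1+1/\lambda)^c/n .
\]

\begin{lemma}[Selector; after \cite{gupta,kaplan}]
\label{lem:sel}
Overwhelmingly, every shown set with $|E_t\cap W^t|\ge d$ is selected, and both $\sum_iX_i$ and
the number of selected sets are $\Ot(1+|W|/d)$.
\end{lemma}

\begin{proof}
The sum $\sum_iX_i$ is Poisson with mean $\lambda^3|W|/d$. A selection with $c_t\ge1$ removes a
sample point. A set with $c_t=0$ is selected with probability at most $1/n$, so overwhelmingly
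$O(\lambda)$ such sets are selected. This proves the size bounds.

For the first claim fix $t$. Let $\mathcal G$ be the event that every $i\in W^t$ satisfies
$\sum_{s<t:\,i\in E_s}h(c_s)\le\lambda$, the sum being over shown sets. By
Fact~\ref{fact:hazard}, $\Pr(\mathcal G^c)\le Ne^{-\lambda}$. Let $\sigma$ be the record of the
decisions before $t$. It determines $B:=E_t\cap W^t$, and together with $X$ it determines whether
$\mathcal G$ holds.

Fix $\sigma$ with $|B|\ge d$, a count vector $x$ with $(x,\sigma)\in\mathcal G$, and $i\in B$. The
probability of $\sigma$ given $X=x$ is a product with one factor for each decision. Raising $x_i$
by one changes only the factors of the $s<t$ with $i\in E_s$. None of these sets was selected,
since $i\in W^t$. Each such factor is $e^{-h(c_s)}$ and is multiplied by $e^{-h(c_s)/\lambda}$.
Writing $x^{+i}$ for the raised vector and using the Poisson weights, we get
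\[
(x_i+1)\Pr(X=x^{+i},\sigma)\ \ge\ \frac\rho e\,\Pr(X=x,\sigma).
\]
Put $p_c:=\Pr(|B|\ge d,\,c_t=c)$ and $b_c:=\Pr(|B|\ge d,\,c_t=c,\,\mathcal G^c)$. Sum the last
inequality over $i\in B$, over the admissible $x$ with $\sum_{i\in B}x_i=c$, and over $\sigma$. As
$\rho|B|\ge\lambda^3$, this gives
\[
(c+1)\,p_{c+1}\ge\frac{\lambda^3}e\,(p_c-b_c).
\]
Hence $p_c\le\frac12p_{c+1}+b_c$ for $c\le3\lambda^2$. Iterating $2\lambda$ times gives
$p_c\le4^{-\lambda}+Ne^{-\lambda}$ for every $c\le2\lambda^2$. So, overwhelmingly, $|B|\ge d$
implies $c_t>2\lambda^2$. In that case $h(c_t)\ge4^\lambda/n\ge\lambda$, and $E_t$ is selected
except with probability $e^{-\lambda}$.
\end{proof}

\subsection{Construction}

The lists are built by one scan of the history, divided into \emph{epochs}. An epoch that starts
at step $t_0$ uses fresh randomness. Write $U_j:=\max\{1,u_0(t_0),\dots,u_j(t_0)\}$, and note that
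$U_j\le N/m_j$. The epoch is prepared as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:est} with $G=[N]$ at time $t_0$. Put
$A_j:=\frac32\max\{1,\hat v_0,\dots,\hat v_j\}$, so that $U_j\le A_j\le2U_j$. Let $j^*$ index the
largest term of $\hat\Psi_{t_0}([N])$.
\item Draw a sample of $W_{j^*}(t_0)$, the \emph{monitor}, at rate
$\lambda^2/(m_{j^*}\hat v_{j^*})$.
\item For every level $j$, and every $\delta\in\{1,\frac12,\frac14,\dots\}$ with
$\delta\ge\max\{1/m_j,\ \eps/(2A_j)\}$, start a selector $(j,\delta)$ on $W_j(t_0)$ with threshold
$d=\delta A_jm_j$.
\end{enumerate}
At each step $t$ of the epoch, draw $\zeta_t$ uniformly from $[0,1]$ and do the following.
\begin{enumerate}
\setcounter{enumi}{3}
\item Show $E_t$ to every selector $(j,\delta)$ with $\zeta_t\le DL\delta$.
\item List $t$ at level $j$ if $\zeta_t\le DL/m_j$ or if some selector $(j,\delta)$ selects $E_t$.
\item If at most half of the monitor now lies in $W_{j^*}(t+1)$, list $t$ at level $0$ as well and
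end the epoch. We then call $t$ a \emph{closing} step.
\end{enumerate}

To predict at step $t$, run this scan on $z_{<t}$. With a fixed seed, the scans made at different
steps agree on their common part. Call every generator on $z_{<t}$ to obtain
$G_a:=\{i:g_i(z_{<t})=a\}$ for $a\in\Ac$. Compute the estimates $\hat\Psi_t(G_a)$ with randomness
independent of the scan, and output
\[
q(a\mid z_{<t}):=\Bigl(1-\frac1{10n}\Bigr)\frac{\hat\Psi_t(G_a)}{\sum_{a'}\hat\Psi_t(G_{a'})}
+\frac1{10nV}.
\]
If the budget of $\Ot(N+tL)$ calls runs out, or an instruction is undefined, output the uniform
vector instead.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We analyse the procedure without its budget cut-off, and show that overwhelmingly the cut-off is
not reached. Statements about an epoch are conditional on everything before it. To apply
Lemma~\ref{lem:sel} we also condition on the $\zeta_t$, which fixes the sets shown. The end of an
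epoch only truncates a selector's run.

\emph{Step 1: epochs.} Imagine the epoch continued to step $n$ without instruction~6. The resulting
sets $W_{j^*}(t)$ are independent of the monitor. The monitor is either all of $W_{j^*}(t_0)$ or has
expected size $\Theta(\lambda^2)$. By Chernoff's bound, its surviving fraction is within $\frac14$ of
$u_{j^*}(t)/u_{j^*}(t_0)$ for all $t$.

A completed epoch therefore shrinks one of the $S+1$ nonempty sets $W_j$ to at most $\frac34$ of its
size, so there are at most $\lambda^2$ epochs. At a step $t$ that is not closing,
$u_{j^*}(t+1)\ge u_{j^*}(t_0)/4$. By Lemma~\ref{lem:est}(c),
$F_{j^*}(u_{j^*}(t_0))\ge\Psi_{t_0}/(2(S+1))$. So Lemma~\ref{lem:F}(a) gives
\begin{equation}
\label{eq:stable}
\Psi_t\ge\Psi_{t+1}\ge\Psi_{t_0}/\lambda\qquad\text{if $t$ is not closing.}
\end{equation}
By Lemma~\ref{lem:F}(a) and (b), we also have
\begin{equation}
\label{eq:A}
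F_j(A_j)\le4\Psi_{t_0}\qquad\text{for every }j .
\end{equation}

\emph{Step 2: calls.} There are $\Ot(1)$ selectors in all. Selector $(j,\delta)$ has
$|W|/d\le1/\delta$, so it holds $\Ot(1/\delta)$ sample points and selects $\Ot(1/\delta)$ steps. Here
$1/\delta\le2A_j/\eps=\Ot(N/m_j)$. The rule $\zeta_s\le DL/m_j$ lists $\Ot(1+tL/m_j)$ steps before $t$,
and there are $\Ot(1)$ closing steps. Summing over the levels up to $j$ proves \eqref{eq:size}.

The support of the sample of selector $(j,\delta)$ is a sample at rate at most
$\lambda^3/(\delta A_jm_j)\le\lambda^3/U_j$. The monitor has rate $\Ot(1/U_{j^*})$, because $j^*$ is
resolved. By Lemma~\ref{lem:est}, all samples and estimates cost $\Ot(N+tL)$ calls.

Before step $t$, selector $(j,\delta)$ is shown $\Ot(1+tL\delta)$ sets, at $\Ot(1/\delta)$ calls each. As
$1/\delta\le N$, this is $\Ot(N+tL)$. Following the monitor costs $\Ot(1)$ calls per scanned step, and the
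sets $G_a$ cost $N$ calls. The total is $\Ot(N+tN^\beta)$.

\emph{Step 3: which steps are listed.} For a step $t$ of the epoch put
\[
y_j(t):=\frac{|E_t\cap W_j(t)|}{m_j}\le A_j,\qquad
\pi_j(t):=\min\Bigl\{1,\ \frac{DL}2\max\Bigl\{\frac1{m_j},\frac{y_j(t)}{A_j}\Bigr\}\Bigr\}.
\]
Both are determined before $\zeta_t$ is drawn. We claim that
\begin{equation}
\label{eq:listed}
y_j(t)\ge\eps\ \text{ and }\ \zeta_t\le\pi_j(t)\quad\Longrightarrow\quad t\in Q_j .
\end{equation}
If $y_j(t)/A_j\le2/m_j$, then $\zeta_t\le DL/m_j$ and instruction~5 lists $t$. Otherwise take the power of
two $\delta$ with $\delta\le y_j(t)/A_j<2\delta$. Selector $(j,\delta)$ exists and is shown $E_t$. Its set
$W^t$ contains $W_j(t)$, so $|E_t\cap W^t|\ge m_jy_j(t)\ge d$, and Lemma~\ref{lem:sel} proves the claim.

In particular, if $t\notin Q_j$ then $y_j(t)<\eps$ or $\pi_j(t)<1$. Since $A_j\ge1$ and $D\ge2/\eps$,
\begin{equation}
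\label{eq:light}
t\notin Q_j\quad\Longrightarrow\quad y_j(t)\le\eps A_j .
\end{equation}

\emph{Step 4: errors that go unlisted.} Let $\Delta_t$ be the sum of $F_j(y_j(t))$ over the levels $j$ with
$t\notin Q_j$ and $y_j(t)\ge\eps$. It is zero at closing steps. For each term of this sum,
\eqref{eq:listed} gives $\pi_j(t)<\zeta_t\le1$. Lemma~\ref{lem:F}(c) then yields
\begin{equation}
\label{eq:charge}
F_j(y_j(t))\le\frac{2\,\Gamma_j(A_j)}{D\,m_j}\sum_{i\in E_t\cap W_j(t)}\pi_j(t).
\end{equation}
Fix $j$ and $i\in W_j(t_0)$. Regard each step of the epoch with $i\in E_t\cap W_j(t)$ and $y_j(t)\ge\eps$ as a
trial of hazard $\pi_j(t)$, successful if $\zeta_t\le\pi_j(t)$. By \eqref{eq:listed}, a success removes $i$ from
$W_j$. So every appearance of $i$ in \eqref{eq:charge} is a failed trial before the first success. By
Fact~\ref{fact:hazard}, these appearances contribute at most $\lambda$ in total. Summing over the epoch and using
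\eqref{eq:A},
\[
\sum_t\Delta_t\le\frac{2\lambda}D\sum_ju_j(t_0)\Gamma_j(A_j)
\le\frac{8\lambda(S+1)}D\,\Psi_{t_0}\le\frac{\lambda^2}D\,\Psi_{t_0}.
\]
With \eqref{eq:stable} and at most $\lambda^2$ epochs, this gives
\begin{equation}
\label{eq:excess}
\sum_{t\le n}\frac{\Delta_t}{\Psi_t}\le\frac{\lambda^5}D=\frac1\lambda .
\end{equation}

\emph{Step 5: the wrong symbols.} The sets $G_a$ with $a\ne z_t$ are disjoint subsets of $E_t$. If $t\in Q_j$, then
$u_j(t+1)=u_j(t)-y_j(t)$, so $F_j(y_j(t))\le F_j(u_j(t))-F_j(u_j(t+1))$. Lemma~\ref{lem:est}(c) and superadditivity
now give
\begin{equation}
\label{eq:wrong}
\sum_{a\ne z_t}\hat\Psi_t(G_a)\le(1+\eps)^2\sum_{j:\,y_j(t)\ge\eps}F_j(y_j(t))
\le(1+\eps)^2\,(\Psi_t-\Psi_{t+1}+\Delta_t).
\end{equation}

\emph{Step 6: the right symbol.} We have $\Psi_t(G_{z_t})=\sum_jF_j(u_j(t)-y_j(t))$, which is at least $1$ because
$G_{z_t}$ contains the correct generator. The levels with $t\in Q_j$ contribute to this sum exactly what they contribute
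to $\Psi_{t+1}$. At a closing step these are all the levels. At any other level, Lemma~\ref{lem:F}(a), \eqref{eq:light}
and \eqref{eq:A} bound the shortfall:
\[
F_j(u_j(t))-F_j(u_j(t)-y_j(t))\le2y_j(t)\,\Gamma_j(u_j(t))\le2\eps F_j(A_j)\le8\eps\Psi_{t_0}.
\]
By \eqref{eq:stable}, the shortfalls total at most $\lambda^2\eps\Psi_{t+1}$. Hence
\begin{equation}
\label{eq:right}
\hat\Psi_t(G_{z_t})\ge(1-\lambda\eps)(1-\lambda^2\eps)\,\Psi_{t+1}.
\end{equation}

\emph{Step 7: summation.} By \eqref{eq:wrong} and \eqref{eq:right} there is a number $\theta$ with
$1\le\theta\le1+O(\lambda^{-2})$ such that the loss at step $t$, before mixing with the uniform vector, is at most
\[
\log\Bigl(1+\theta\,\frac{\Psi_t-\Psi_{t+1}+\Delta_t}{\Psi_{t+1}}\Bigr)
\le\theta\log\frac{\Psi_t+\Delta_t}{\Psi_{t+1}}
\le\theta\Bigl(\log\frac{\Psi_t}{\Psi_{t+1}}+\frac{\Delta_t}{\Psi_t}\log e\Bigr).
\]
Sum over $t$, and use \eqref{eq:range}, \eqref{eq:excess} and $\log\Psi_1\le\lambda$. The total is at most
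$C(\beta)S+\log3+O(1/\lambda)$. Mixing adds at most $\log\frac{10}9$. For large $c_0$ the regret is thus at most
$C(\beta)S+1.9$ when all the overwhelming events hold. It never exceeds $n\log(10nV)$, so their failure adds less than
$0.05$ to the expectation.
\end{proof}

\subsection{The corollaries}
\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
(i) The upper bound is Theorem~\ref{thm:main}(i) at $\beta=\frac16$. Conversely, let $R^*(N,n,k)\le S+2\le2S$.
Proposition~\ref{prop:floors} gives $k\ge N/2$ and $k\ge n/(8S)$. Write $8Sk=nN^\beta$, so that $\beta\ge0$ and
$nN^\beta\ge N$. A larger budget cannot increase the regret. Theorem~\ref{thm:main}(ii) with $\ell=2$ therefore gives
$(\frac43-2\beta)S-c_2\log S\le S+2$, that is, $N^\beta\ge N^{1/6}/S^{O(1)}$.

(ii) The factor hidden in $\Ot$ is now $N^{o(1)}$. For the upper bounds apply Theorem~\ref{thm:main}(i) at $\beta-o(1)$,
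using the continuity of $C$, or at $0$. For the lower bounds use \eqref{eq:floor} and Theorem~\ref{thm:main}(ii) for each
fixed $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:programs}]
Take as generators the programs of at most $S$ bits, clocked by $\tau$ and returning $\bot$ on failure. Pad their number to
$N=2^{S+1}$. Theorem~\ref{thm:main}(i) at $\beta=\frac16$ and at $\beta=0$ gives the two regret bounds, also with fresh coins
at every step.

Each call is on a prefix of the input and takes time $O(\tau(t)+t+S)$, including copying the program and the prefix. The
samples and lists occupy $\Ot(N+t)$ bits. Apart from loops in which every iteration makes a call, a scanned step needs $\Ot(1)$
passes over these data. This adds time $\Ot(t(N+t))$, which is within the bound.

All probabilities can be computed to $2\lambda$ bits in time polynomial in $\lambda$. The Poisson means are at most $\lambda^3$,
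so those laws can be truncated at $\lambda^4$. The experiment changes by $(Nn\lambda)^{O(1)}e^{-\lambda}$ in total variation,
which is absorbed in the failure probability. The machine outputs the uniform vector if it reaches its time bound.
\end{proof}

\section{Related work and provenance}
\label{app:provenance}

\paragraph{Time-bounded induction.}
Regret $\log N$ over $N$ deterministic experts is classical~\cite{littlestone,cbl}. The closest earlier result is the clocked
mixture of~\cite{ouz}, from which we take the stateless model and the question. Filan, Leike and Hutter~\cite{filan} study the
loss and running time of speed priors. Hirahara and Nanashima~\cite{hn} obtain efficient inductive inference if one-way functions
do not exist; see the survey~\cite{gno}. Mazor and Pass~\cite{mp} and Hirahara, Ilango and Williams~\cite{hiw} beat enumeration
for time-bounded compression with non-uniform circuits of exponential size. Corollary~\ref{cor:programs} uses neither an unproved
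assumption nor advice, and its saving concerns the dependence on the history.

\paragraph{Experts under resource limits.}
Prediction with expert advice has been studied with few experts consulted per round~\cite{seldin}, with little
memory~\cite{srinivas,peng}, and with an optimisation oracle~\cite{hk}. In those models the learner carries state. Here it carries
none, but may pay to re-evaluate the past. The gap between a product for deterministic algorithms and a sum for randomised ones
has a precedent in the work of Grigoriadis and Khachiyan~\cite{gk} on matrix games, extended in~\cite{chw}. Those algorithms
approximate a game value additively. We have not found the trade-off $C(\beta)$, or either of its endpoints, in earlier work.

\paragraph{Techniques.}
The lower bounds use standard tools: averaging over inputs~\cite{yao}, planting, and the limited independence of random
polynomials. The selector adapts an idea from differential privacy, in which elements are deleted once they contribute to a
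positive answer and their influence is bounded by their accumulated chance of deletion. It appears in the private set cover
algorithm of Gupta et al.~\cite{gupta} and in the threshold monitor of Kaplan, Mansour and Stemmer~\cite{kaplan}. That privacy keeps
a reused sample representative is due to Dwork et al.~\cite{dwork}. Drawing fresh samples whenever a monotone quantity has changed
by a constant factor follows the sketch switching of Ben-Eliezer et al.~\cite{bjwy}. To our knowledge, the decoy table, the
potential $\Psi$ and the two-pass adversary of Theorem~\ref{thm:det} are new.

\end{document}
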